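# The minimal number of pre-treatment periods for identifying treatment effects in a linear factor model with discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many pre-treatment periods identify the conditional Average Treatment Effect on the Treated in a linear factor model with $r\ge2$ factors and discrete covariates. All results hold for almost every parameter value. Fusejima and Ishihara (2025) need only $r$ periods, but their relevance condition requires the $d$ covariates to have at least $d+r$ support points. We show that with fewer support points, their other assumptions do not identify the effect at any panel length. We then assume that, given treatment and covariates, the errors are uncorrelated with the loadings and are either serially uncorrelated or stationary. In this case $r+1$ periods are necessary and sufficient, even if the only covariate is binary. For moving average errors of order $q$ and $r\ge(2q+3)^3$, we obtain the exact number of periods as a function of the support size. With a binary covariate and one treated unit, it is $r+2q+1$.

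## 1 Introduction

Policy evaluations often have many units but few periods before the policy begins. Difference in differences suits such data when unobserved characteristics have constant effects. A linear factor model lets the effects of $r$ unobserved characteristics change over time, at the cost of more periods and some further source of variation.

Fusejima and Ishihara (2025) find this variation in nonlinear transformations of covariates that enter the outcome linearly, and they need only $r$ pre-treatment periods. However, if $d$ covariates (counting the intercept) take $K$ joint values, there are only $K-d$ independent nonlinear transformations. Their relevance condition therefore requires $K\ge d+r$. It fails for a single binary covariate and for every saturated specification.

In this paper, we determine what can be achieved when the support is smaller. The table gives the number of pre-treatment periods that is necessary and sufficient, for almost every parameter value, to identify the Average Treatment Effect on the Treated (ATT) given the covariates. We consider the first treated period, use no later data, and take $r\ge2$ as known.

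| Errors | $K\ge d+r$ | $2\le K<d+r$, one treated unit | $K=1$, treated population observed |
|---|---|---|---|
| Unrestricted | $r$ | no number suffices | no number suffices |
| Uncorrelated or stationary | $r$ | $r+1$ | $r+2$, if $r\ge3$ |
| MA($q$), with $r\ge(2q+3)^3$ | $r$ | $r+q+\lceil\frac{q+1}{K-1}\rceil$ | $r+2q+2$ |

Sufficiency for $K\ge d+r$ is the result of Fusejima and Ishihara (2025). The first row shows that their support requirement cannot be weakened under their assumptions. The other rows also assume that the errors are conditionally uncorrelated with the loadings. The second row shows that one additional period then reduces the required support from $d+r$ points to two, whatever the number of factors.

The basic idea is that each covariate cell supplies its own covariance restrictions, while all cells share the factors. With $r+1$ pre-treatment periods, the factor space has $2r$ free parameters and each cell supplies $r+1$ restrictions. Two cells thus give just enough equations. The equations are nonlinear, and the main work is to show that they have no second solution. We then use this result to construct an estimator for one treated unit.

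This paper is related to work on short panels by Ahn, Lee and Schmidt (2013), Callaway and Karami (2023), and Brown and Butts (2023), who rely on instruments for the loadings. Imbens, Kallus and Mao (2021) use serial independence instead, and need $2r$ periods besides the target period. Ishimaru (2026) accommodates moving average errors by spacing out blocks of periods.

The closest results are in factor analysis. With $T_0$ pre-treatment periods and uncorrelated errors, the condition of Anderson and Rubin (1956) requires $T_0\ge2r$; see Williams (2020) for extensions. Following Ledermann (1937) and Shapiro (1985), Bekker and ten Berge (1997) prove generic identification from one covariance matrix when $(T_0-r)(T_0-r+1)>2r$. This requires about $r+\sqrt{2r}$ periods. We show that a second group reduces the excess $\sqrt{2r}$ to one.

With uncorrelated errors, our covariance structure is a multi-group model of Jöreskog (1971). The idea of identification through differences in variances appears in Sentana and Fiorentini (2001), Rigobon (2003), and Lewbel (2012). Here the loadings may be correlated, and no variance is held fixed across groups. We are not aware of an earlier proof of the thresholds above for $K<d+r$.

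Section 2 describes the model. Section 3 states the identification results, Section 4 treats estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Settings

We use the notation of Fusejima and Ishihara (2025). Units are observed in periods $t=-T_0,\dots,0$, and we put $n=T_0+1$. Units with $D_i=1$ are treated in period $0$. We observe $Y_{i0}(1)$ for these units in that period, and $Y_{it}(0)$ in all other cases. The number of factors $r\ge2$ is known.

**Assumption 1.** For nonrandom $b_t\in\mathbb R^d$ and $F_t\in\mathbb R^r$,
$$Y_{it}(0)=b_t'Z_i+F_t'\lambda_i+\epsilon_{it},\qquad E[\epsilon_{it}\mid D_i,Z_i]=0 .$$
The covariate $Z_i$ takes $K$ values $z_1,\dots,z_K$, which span $\mathbb R^d$. Every cell $\{D_i=g,Z_i=z_k\}$ has positive probability.

This is their model with discrete covariates and without the relevance condition. Let $\epsilon_i=(\epsilon_{i,-T_0},\dots,\epsilon_{i0})'$.

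**Assumption 2.** In each cell, $\lambda_i$ and $\epsilon_i$ have finite second moments and are uncorrelated. The covariance matrix of $\epsilon_i$ belongs to a known space $\mathcal E$ of symmetric matrices, which is one of the following.

- **(E1)** Diagonal matrices: serially uncorrelated errors with arbitrary variances.
- **(E2)** Toeplitz matrices: stationary errors with arbitrary autocorrelations.
- **(E3)** Matrices whose $(t,u)$ entry vanishes for $|t-u|>q$: possibly nonstationary MA($q$) errors.

The error covariance matrix may differ across cells. In cell $(g,k)$, let $\mu_{gk}$ and $\Phi_{gk}$ be the mean and covariance matrix of $\lambda_i$, and let $\Psi_{gk}$ be the covariance matrix of $\epsilon_i$. Let $B$ and $L$ have rows $b_t'$ and $F_t'$. The untreated outcomes have mean and covariance matrix
$$m_{gk}=Bz_k+L\mu_{gk},\qquad \Sigma_{gk}=L\Phi_{gk}L'+\Psi_{gk}.$$
The parameter $\theta=(B,L,\{\mu_{gk},\Phi_{gk},\Psi_{gk}\})$ ranges over the set $\Theta$ on which all $\Phi_{gk}$ and all $\Psi_{gk}\in\mathcal E$ are positive definite. "Almost every" refers to Lebesgue measure on this open set.

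Identifying the ATT given $Z_i=z_k$ amounts to identifying
$$\tau_k=E[Y_{i0}(0)\mid D_i=1,Z_i=z_k],$$
which is the last coordinate of $m_{1k}$.

The *observed moments* consist of all $m_{0k}$ and $\Sigma_{0k}$, the pre-treatment part of every $m_{1k}$, and the pre-treatment block of $\Sigma_{1k}$ for $k\le K_1$. We take $K_1=K$ when a treated population is observed. We take $K_1=0$ to represent one treated unit, which has no cross-sectional covariance matrix.

A *rival* of $\theta$ is a parameter value with the same observed moments. Its factor matrix may have any rank up to $r$, and its covariance matrices may be singular. We say that $\tau_k$ is *identified* at $\theta$ if all rivals give it the same value.

We write $T_0^*$ for the number with the following two properties. If $T_0\ge T_0^*$, each $\tau_k$ is identified at almost every $\theta$. If $T_0<T_0^*$, each $\tau_k$ is unidentified at almost every $\theta$.

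**Remark 1.** Our lower bounds also apply to the full distribution of the data. The rivals that we construct lie in $\Theta$. Take $(\lambda_i,\epsilon_i)$ to be normal in each cell and set $Y_{i0}(1)=0$. If $K_1=K$, then $\theta$ and its rival generate the same observed distribution. If $K_1=0$, give the treated unit the covariate $z_k$, a nonrandom loading equal to the respective value of $\mu_{1k}$, and the same error distribution in both models. The samples then have the same distribution for any number of controls. Independence together with non-normality can provide further information (Bonhomme and Robin, 2009), but we assume neither.

## 3 Identification

### 3.1 Intuition of the identification problem

Let $U$ be the column space of $L$ and let $V=U^\perp$. Suppose that $\mathbf F=(F_{-T_0},\dots,F_{-1})$ has rank $r$. Then $F_0^*=\mathbf F^+F_0$ is the shortest vector $f$ with $(-f',1)'\in V$, so it depends only on $U$. Because $m_{1k}-m_{0k}\in U$,
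$$\tau_k=m_{0k,0}+(F_0^*)'(m_{1k,pre}-m_{0k,pre}).\tag{3.1}$$
As in Brown and Butts (2023), it therefore suffices to recover $U$. The control means reveal at most $K-d$ directions of $U$, so we turn to covariances.

Consider (E1) with $T_0=r+1$. The space $V$ is a plane. For a basis $v,w$ of $V$, put $P=vw'-wv'$. Then $PL=0$, so $P\Sigma_{0k}=P\Psi_{0k}$. Since $P$ has zero diagonal and $\Psi_{0k}$ is diagonal,
$$\operatorname{diag}(P\Sigma_{0k})=0,\qquad k=1,\dots,K.\tag{3.2}$$
These equations involve neither the error variances nor the distribution of the loadings. For each $k$, the $r+2$ equations sum to zero identically, which leaves $r+1$ restrictions. Planes in $\mathbb R^{r+2}$ have $2r$ parameters. One cell thus gives too few restrictions, and two cells give two more than the number of parameters.

The second cell is informative only if its loadings have a different covariance matrix. No variation in their conditional mean is needed.

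### 3.2 Main identification results

We first show when the support condition $K\ge d+r$ is indispensable.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $K\ge d+r$, then $T_0^*=r$.*

*(b) If $K<d+r$, each $\tau_k$ is unidentified at almost every $\theta$ when $T_0\le r$ under (E1) or (E2), and when $T_0\le r+q$ under (E3).*

Taking $q\ge T_0$ leaves the error covariance matrix unrestricted. Part (b) thus shows that a longer panel cannot compensate for a small support under Assumption 1 alone.

Call an $r$-dimensional subspace $\tilde U$ *compatible* with a control cell if the cell's covariance matrix is the sum of an element of $\mathcal E$ and a symmetric matrix with range in $\tilde U$. For a treated cell, we require this equality only on the pre-treatment block. Our main result is the following.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with (E1) or (E2), and that $K<d+r$.*

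*(a) If $K\ge2$, then $T_0^*=r+1$. Moreover, for $T_0\ge r+1$ and almost every $(L,\Phi_{01},\Phi_{02})$, the only subspace compatible with the first two control cells is $U$.*

*(b) If $K=K_1=1$ and $r\ge3$, then $T_0^*=r+2$.*

In the language of factor analysis, two groups generically identify the span of $n-2$ factors from $n$ variables. Part (b) uses no covariates, because the treated population serves as the second group.

With moving average errors, support points and periods can be exchanged for each other.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with (E3). If $K<d+r$, $K+K_1\ge2$, and $r\ge(2q+3)^3$, then*
$$T_0^*=r+q+\left\lceil\frac{q+1+K_1}{K+K_1-1}\right\rceil .$$

Under these conditions, the threshold for one treated unit falls from $r+2q+1$ at $K=2$ to $r+q+1$ at $K=q+2$. Further support points save no periods until $K$ reaches $d+r$, where the threshold drops to $r$.

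**Remark 2.** We have not optimized the lower bound on $r$, but some bound is needed. Let $K=r=2$, $K_1=0$, $q\ge1$, and $T_0=r+q+1$. In control cell $k$, the covariances of the first outcome with the last $r+1$ outcomes are $F_t'\Phi_{0k}F_{-T_0}$. The two resulting vectors generically span the factor space of the last $r+1$ periods. Hence (3.1) identifies $\tau_k$ with fewer than $r+2q+1$ periods.

## 4 Estimation

Let unit $0$ be treated, and let units $1,\dots,N_0$ be controls. Let $\hat\Sigma_k$ be the sample covariance matrix of the outcomes in control cell $k$. In the first step, we minimize
$$\sum_{k=1}^K\|\hat\Sigma_k-M_k-\Psi_k\|_F^2\tag{4.1}$$
over $r$-dimensional subspaces $\tilde U$, positive semidefinite matrices $M_k$ with range in $\tilde U$, and positive semidefinite $\Psi_k\in\mathcal E$. Let $\hat F_0^*$ be the shortest $f$ such that $(-f',1)'$ is orthogonal to the minimizing subspace, or zero if there is none.

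In the second step, we use the prediction formula of Fusejima and Ishihara (2025):
$$\hat Y_{00}(0)=(\hat F_0^*)'(Y_{0,pre}-\hat{\boldsymbol\beta}'Z_0)+\hat\beta_0'Z_0 .$$
Here $\hat\beta_t$ is the least squares coefficient of $Y_{it}$ on $Z_i$ among the controls, and $\hat{\boldsymbol\beta}=(\hat\beta_{-T_0},\dots,\hat\beta_{-1})$.

**Theorem 4.** *Suppose that the conditions of Theorem 2(a) or Theorem 3 hold with $K_1=0$, and that $T_0\ge T_0^*$. Suppose also that the controls are i.i.d. and their outcomes have finite fourth moments. For almost every $\theta$,*
$$\hat Y_{00}(0)=Y_{00}(0)-\epsilon_{00}+(F_0^*)'\epsilon_{0,pre}+O_p(N_0^{-1/2}).$$

This is the expansion in their Theorem 2. Here it holds even when their relevance matrix is zero for every choice of weight functions, as happens when $K=d$.

## 5 Conclusion

We have shown that identification through nonlinear transformations of covariates uses the smallest possible support when the errors are unrestricted. If the errors are uncorrelated with the loadings and are serially uncorrelated or stationary, one more period and a binary covariate generically suffice.

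Three limitations remain. Our results exclude a null set of parameter values, near which identification may be weak. The criterion (4.1) is not convex. Finally, for $q\ge1$ we have not determined the threshold for every $r<(2q+3)^3$.

## A Proofs of the main results

The proofs use Lemmas 1–4 in Appendix B and Lemmas 5–8 in Appendix C. We number the periods $1,\dots,n$ and put
$$s=n-r,\quad p=q+1,\quad G=K+K_1,\quad \nu(\ell)=K\ell+K_1(\ell-1),\quad \phi(h)=hn-\binom h2 .$$
Symmetric matrices carry the trace inner product, and $x\odot y=xy'+yx'$. For a subspace $W\subset\mathbb R^n$, define
$$\mathcal M(W)=\{M=M':MW=0\},\qquad Q(W)=\{X\in\mathcal E^\perp:x'Xx=0\text{ for all }x\in W^\perp\}.$$

A subscript "$-$" denotes the same object in the pre-treatment panel. We identify $V_-$ with the vectors of $V$ whose last coordinate is zero. For almost every $L$, any $r$ rows of $L$ are independent, as are any $s$ rows of a basis matrix of $V$. A property of almost every $V$ or $V_-$ holds for almost every $L$.

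We use two reductions.

First, every $r$-dimensional subspace containing a rival's factor space is compatible with all cells whose covariances are observed. If $U$ is the only compatible subspace, then (3.1) holds for every rival, and each $\tau_k$ is identified.

Second, deleting the earliest period maps $\Theta$ linearly onto the parameter set of the shorter panel. Identification in the shorter panel implies identification in the longer one. By Fubini's theorem, it suffices to prove identification at the smallest claimed $T_0$ and non-identification at the largest.

**Proof of Theorem 1.** (a) Let $T_0=r$. If $\sum_ja_jz_j=0$, then $\sum_ja_jm_{0j}=L\sum_ja_j\mu_{0j}$. Such coefficient vectors form a space of dimension $K-d\ge r$, so these combinations span $U$ for almost every $\theta$. They also lie in the factor space of every rival, and (3.1) applies. If $T_0=r-1$, then $V=0$, so the certificate in Lemma 3 cannot exist.

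(b) At the largest claimed $T_0$, we have $s=1$ under (E1) and (E2), and $s=p$ under (E3). Lemmas 7 and 8 give $Q(V)=0$. Hence all matrices in a certificate vanish, and the last rows of (B.1) give
$$(z_k',\mu_{1k}')\in\operatorname{span}\{(z_j',\mu_{0j}'):j\le K\}.$$
This span has dimension at most $K$ and projects onto $\mathbb R^d$. It therefore confines $\mu_{1k}$ to an affine subspace of dimension at most $K-d<r$, which is a null set. ∎

**Proof of Theorem 2.** (a) Theorem 1(b) gives necessity, and Lemma 1 gives uniqueness at $T_0=r+1$.

For larger $T_0$, apply Lemma 1 to each window of $r+2$ consecutive periods. The projection of a compatible $\tilde U$ on a window lies in an $r$-dimensional compatible subspace, which must be the projection of $U$. Thus $\tilde U$ is orthogonal to every vector of $V$ supported in a window. These vectors span $V$, so $\tilde U=U$.

(b) Let $T_0=r+2$, and let $\tilde L$ be the factor matrix of a rival. Apply Lemma 1 to the treated and control cells of the pre-treatment panel. It shows that the columns of $\tilde L_-$ lie in $U_-$. Put
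$$\Delta=L\Phi_{01}L'-\tilde L\tilde\Phi_{01}\tilde L'\in\mathcal E .$$
The pre-treatment block of $\Delta$ lies in $\mathcal E_-\cap\mathcal M(V_-)$, which is zero by Lemma 7. Under (E1) and (E2), columns $2,\dots,n-1$ of $\Delta$ therefore vanish. The corresponding columns of $L\Phi_{01}L'$ span $U$ and lie in the column space of $\tilde L$. The two factor spaces are thus equal, and (3.1) applies.

Now let $T_0=r+1$, and suppose that a certificate exists. The space $V_-$ is a line, so $X_{11}=0$ by Lemma 7(a). The first equation in (B.1) gives $y_{01}=-y_{11}$. With $y=y_{11}\ne0$ and $X=X_{01}$, the second becomes
$$2XL=-y\,\{\Phi_{01}^{-1}(\mu_{11}-\mu_{01})\}'.$$

For a line $W\subset V$, consider the matrices $X\in Q(V)$ such that $XL$ has its columns in $W$. By Lemmas 6(c) and 7(b), they form a space of dimension at most one, except for finitely many lines, where the dimension is at most two. Lines in $V$ form a one-dimensional family, so the pairs $(W,X)$ form a set of dimension at most two. Hence $\Phi_{01}^{-1}(\mu_{11}-\mu_{01})$ lies in a set of dimension at most two that depends only on $L$. For $r\ge3$, this holds only on a null set. ∎

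**Proof of Theorem 3.** Write $T_0=r+q+\ell$, so that $s=p+\ell$. The ceiling in the theorem is the smallest integer $\ell^*$ with $\nu(\ell^*)\ge p+\ell^*$. We have $\ell^*=1$ exactly when $K\ge q+2$. We also have $\ell^*\le q+1$ when $K\ge2$, and $\ell^*=q+2$ when $K=1$.

We first prove sufficiency at $\ell=\ell^*$. If $K\ge q+2$, apply Lemma 2 to $q+2$ control cells and no treated cells. If $2\le K\le q+1$, apply it to all observed cells. In both cases, $s$ and the number of cells used are at most $2q+2$, so its condition on $r$ holds.

If $K=K_1=1$, apply Lemma 2 to the pre-treatment panel, which has $r+2p$ periods and two fully observed cells. This requires only $r\ge12p^2$. Define $\Delta$ as in the proof of Theorem 2(b). Its pre-treatment block vanishes by Lemma 8, so its first $T_0-q\ge r$ columns vanish. The factor spaces again coincide.

We next prove necessity. If $\ell^*=1$, use Theorem 1(b). Otherwise take $\ell=\ell^*-1$. Then $\nu(\ell)<s$, and each of $s$, $G$, and $2K$ is at most $2q+2$. Hence
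$$(G+1)s^2+2Ks<(2q+3)^3\le r,$$
and Lemma 4 applies. ∎

**Proof of Theorem 4.** Let $\vartheta=(U,\{L\Phi_{0k}L',\Psi_{0k}\})$, and let $\Sigma(\vartheta)$ be the list of implied covariance matrices. For almost every $\theta$, this list determines $U$, by Lemma 1 or 2 and the window argument in the proof of Theorem 2(a). It then determines $\vartheta$, because $\mathcal E\cap\mathcal M(V)=0$.

Positive semidefiniteness makes the sublevel sets of (4.1) compact, uniformly for bounded $\hat\Sigma$. Any minimizer satisfies
$$\|\Sigma(\hat\vartheta)-\Sigma(\vartheta)\|\le2\|\hat\Sigma-\Sigma(\vartheta)\|=O_p(N_0^{-1/2}),$$
so $\hat\vartheta$ is consistent.

The values of $\vartheta$ generated by $\Theta$ form a connected analytic manifold. The derivative of $\Sigma(\cdot)$ attains its maximal rank outside a null set. It must be injective there, since otherwise the constant rank theorem would contradict uniqueness at almost every point. Thus $\Sigma(\cdot)$ has a Lipschitz local inverse on its image, and $\hat\vartheta$ converges at rate $N_0^{-1/2}$.

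The vector $F_0^*$ is a smooth function of $U$, so $\hat F_0^*$ converges at the same rate. So does each $\hat\beta_t$, whose limit is $\beta_t=b_t+\Gamma F_t$ with $\Gamma=E[Z_iZ_i'\mid D_i=0]^{-1}E[Z_i\lambda_i'\mid D_i=0]$. Finally,
$$Y_{0t}(0)-\beta_t'Z_0=F_t'(\lambda_0-\Gamma'Z_0)+\epsilon_{0t},$$
and $\mathbf FF_0^*=F_0$ gives the expansion. ∎

## B Preliminary Lemmas

In Lemmas 1 and 2, we fix a generic $L$ and represent a candidate $\tilde U\ne U$ by $\tilde V=\tilde U^\perp$. Put $I=Q(V)\cap Q(\tilde V)$. By Lemma 6(d), compatibility with a control cell imposes
$$\kappa=\dim Q(\tilde V)-\dim I$$
independent linear restrictions on that cell's $\Phi$. We divide the candidates into finitely many semialgebraic families. By Lemma 5, it suffices to show that the dimension of each family is smaller than the total number of restrictions imposed by any of its members.

**Lemma 1.** *Assume (E1) or (E2), $r\ge2$, and $n=r+2$. For almost every $(L,\Phi_{01},\Phi_{02})$, only $U$ is compatible with both cells.*

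**Proof.** Let $\gamma=\dim I$. By Lemma 6(a), $\dim Q(\tilde V)\ge r+1$, so the two cells impose at least $2(r+1-\gamma)$ restrictions. We show that $\gamma\le2$ and establish the following bounds, which suffice because $r\ge2$.

| $\gamma$ | Dimension of the family, at most | Restrictions, at least |
|---|---|---|
| $0$ | $2r$ | $2r+2$ |
| $1$ | $r+1$ | $2r$ |
| $2$ | $r-1$ | $2r-2$ |

The first row holds because all planes form a family of dimension $2r$. Call a nonzero complex matrix $v\odot c$ a *product* if $v\in V_{\mathbb C}$ and $v'\Delta c=0$ for all $\Delta\in\mathcal E$. By Lemma 7(b), there are finitely many products up to scale.

*Case 1: $V\cap\tilde V=\langle v\rangle$.* These planes form a family of dimension $r+1$. Lemmas 6(b) and 7(b) give $\gamma\le\dim Q(\langle v\rangle)+1\le2$.

Suppose that $\gamma=2$. Then $\langle v\rangle$ is one of finitely many lines, and Lemma 6(a) gives a nonzero $\Delta\in\mathcal E$ with $\Delta v=0$. Write $V=\langle v,w\rangle$ and $\tilde V=\langle v,\tilde w\rangle$. We have $\Delta w\ne0$, because $\mathcal E\cap\mathcal M(V)=0$.

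By Lemma 6(b), $I$ contains a matrix $v\odot x+w\odot\tilde w$. Its orthogonality to $\Delta$ gives $\tilde w'\Delta w=0$. Hence $\tilde V$ contains $v$ and lies in the hyperplane $(\Delta w)^\perp$. Such planes form a family of dimension $n-3=r-1$.

*Case 2: $V\cap\tilde V=0$.* For a basis $v,w$ of $V$, each element of $I$ is uniquely of the form $v\odot x+w\odot y$ with $x,y\in\tilde V$. A nonzero element is a product whenever $x$ and $y$ are dependent.

Suppose that $\gamma\ge1$, and choose $v$ with $Q(\langle v\rangle)=0$. In any solution of $v\odot x+w\odot y\in\mathcal E^\perp$, the vector $y$ determines $x$. The solutions thus form a space of dimension at most $n$, and the planes spanned by independent pairs $(x,y)$ form a family of dimension at most $n-1=r+1$. If instead $I$ contains a product, then $\tilde V$ contains one of finitely many lines. This gives a family of dimension at most $r$.

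Suppose that $\gamma\ge2$. The determinant of $(x,y)$ in a basis of $\tilde V$ is a quadratic form on $I_{\mathbb C}$. Its nonzero roots are products, so it has finitely many roots up to scale. This forces $\gamma=2$, and there is at least one root. Write that root as $v\odot c$, now allowing $v$ to be complex. Fix a complementary vector $w\in V_{\mathbb C}$ for each of the finitely many possible $v$. Let $v\odot x+w\odot y$ complete a basis of $I_{\mathbb C}$. There are two possibilities.

- If $y\notin\langle c\rangle$, write $x=\alpha c+\beta y$. Then $(\beta v+w)\odot y$ is a product. There are therefore finitely many choices of $\tilde V_{\mathbb C}=\langle c,y\rangle$.
- If $y\in\langle c\rangle$, then $y\ne0$ and $x\notin\langle c\rangle$, since otherwise every nonzero element of $I_{\mathbb C}$ would be a product. Rescale so that $y=c$. Any two solutions $x_1,x_2$ of $v\odot x+w\odot c\in\mathcal E^\perp_{\mathbb C}$ satisfy $v\odot(x_1-x_2)\in\mathcal E^\perp_{\mathbb C}$. Finiteness of the products gives $x_1-x_2\in\langle c\rangle$. Thus $v\odot c$ determines $\tilde V_{\mathbb C}=\langle c,x\rangle$.

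Hence only finitely many planes in Case 2 have $\gamma=2$. ∎

**Lemma 2.** *Assume (E3), $K\ge2$, and $s=p+\ell$ with $\ell\ge1$. If $\nu(\ell)\ge s$ and $r\ge(G+1)s^2$, then for almost every $\theta$ only $U$ is compatible with all $G$ observed covariance matrices.*

**Proof.** Let $V\cap\tilde V$ have dimension $h=s-a$, where $a\ge1$. Such candidates form a family of dimension at most $ah+ar$. Since $\dim\mathcal E=\phi(p)$, Lemmas 6 and 8 give
$$\kappa\ge\phi(s)-\phi(\max\{h,p\})-ah-a^2\ge r\min\{a,\ell\}-s^2 .$$
The second inequality uses $\phi(j+1)-\phi(j)>r$ for $j<s$.

For the treated cells, choose an $(s-1)$-dimensional space $\tilde V_-$ of vectors in $\tilde V$ with last coordinate zero. Compatibility implies $L_-\Phi_{1k}L_-'\in\mathcal M(\tilde V_-)+\mathcal E_-$, and $\dim(V_-\cap\tilde V_-)\le h$. The same bound in the pre-treatment panel gives at least $r\min\{a-1,\ell-1\}-s^2$ restrictions per treated cell. The total is thus at least
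$$r\big[K\min\{a,\ell\}+K_1\min\{a-1,\ell-1\}\big]-Gs^2 .$$

*Case 1: $a<s$.* The bracket is at least $2a$ if $a\le\ell$, and equals $\nu(\ell)\ge s$ otherwise. In either case it is at least $a+1$. The total is then at least $ar+s^2>ar+ah$.

*Case 2: $a=s$ and $I=0$.* Adding a zero row and column embeds $Q_-(V_-)\cap Q_-(\tilde V_-)$ in $I$, so this intersection is also zero. By Lemma 6(a), each control cell gives more than $\ell r$ restrictions, and each treated cell gives at least $(\ell-1)r$. The total exceeds $sr$, which is the dimension of the family of all candidates.

*Case 3: $a=s$ and $I\ne0$.* Let $v_t'$ and $\tilde v_t'$ be the rows of basis matrices of $V$ and $\tilde V$. Elements of $I$ have zero diagonal. Lemma 6(b) therefore gives a nonzero $s\times s$ matrix $C$ with $v_t'C\tilde v_t=0$ for all $t$.

Any $s$ of the $v_t$ are independent, so $C'v_t\ne0$ for at least $r+1$ indices. For fixed $C$, this places at least $r+1$ independent restrictions on the basis matrix of $\tilde V$. We add $s^2$ parameters for $C$ and subtract $s^2$ for changes of basis. The family then has dimension at most
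$$ns-r-1=sr+s^2-r-1<sr-Gs^2,$$
while the total number of restrictions is at least $sr-Gs^2$. ∎

The next lemma is a Jacobian argument in the spirit of Rothenberg (1971).

**Lemma 3.** *Let $n\ge r$. For almost every $\theta$, either there are rivals in $\Theta$ arbitrarily close to $\theta$ with a different $\tau_k$, or there is a certificate. A certificate consists of vectors $y_{gj}\in V$ and matrices $X_{gj}\in Q(V)$ such that*
$$\sum_{g,j}y_{gj}z_j'=0,\qquad\sum_{g,j}\big(y_{gj}\mu_{gj}'+2X_{gj}L\Phi_{gj}\big)=0.\tag{B.1}$$
*In addition, the last coordinate of $y_{1j}$ is $1\{j=k\}$, the last row and column of $X_{1j}$ are zero, and $X_{1j}=0$ for $j>K_1$.*

**Proof.** The observed moments are polynomials in $\theta$, so their Jacobian has locally constant rank outside a null set. At such a point, the nearby rivals form a manifold tangent to the kernel of the Jacobian.

If $\tau_k$ is locally constant on this manifold, its derivative is a linear combination of the derivatives of the observed moments. Hence some function
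$$\sum_{g,j}\big\{y_{gj}'m_{gj}+\operatorname{tr}(X_{gj}\Sigma_{gj})\big\},$$
with coefficients of the stated pattern, has zero derivative at $\theta$. Differentiating in $\mu_{gj}$ gives $y_{gj}\in V$. Differentiating in $\Psi_{gj}$ and $\Phi_{gj}$ gives $X_{gj}\in Q(V)$. Differentiating in $B$ and $L$ gives (B.1). ∎

**Lemma 4.** *Assume (E3) and $s=p+\ell$ with $\ell\ge1$. If $\nu(\ell)<s$ and $r>(G+1)s^2+2Ks$, each $\tau_k$ is unidentified at almost every $\theta$.*

**Proof.** Fix a generic $L$, and consider all lists $(y_{gj},X_{gj})$ that satisfy the conditions of Lemma 3 other than (B.1). Let $W\subset V$ be spanned by the $y_{gj}$ and the columns of the $X_{gj}L$. Put $h=\dim W\ge1$ and $a=s-h$.

We first count these lists. Given $W$, Lemmas 6(c) and 8 confine each $X_{gj}$ to a space of dimension at most
$$(h-p)_+n+ah+a^2\le(h-p)_+r+s^2 .$$
Each $X_{1j}$ also belongs to $Q_-(V_-)$, whose dimension is at most $(\ell-1)r+s^2$. Moreover,
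$$K(h-p)_++K_1\min\{(h-p)_+,\ell-1\}\le h-1 .$$
This is clear for $h\le p$. For $h>p$, the left side is at most $\nu(\ell)-Ka\le s-1-a=h-1$. Allowing for the choices of $W$ and the $y_{gj}$, the lists with a given $h$ form a family of dimension at most
$$(h-1)r+Gs^2+2Ks+ah.\tag{B.2}$$

We next count the restrictions that the second equation in (B.1) places on $(\mu_{gj},\Phi_{gj})$ for a fixed list. Order the coefficients $y_{gj}$ and $X_{gj}L$ in any way. Let $W_i$ be the span of the columns of the first $i$ coefficients, and put $h_i=\dim W_i-\dim W_{i-1}$.

The $i$th term has its columns in $W_i$. Modulo $W_{i-1}$, it ranges over a space of dimension $h_ir-\binom{h_i}2$ as its parameter varies. For a vector coefficient this is immediate. For a matrix coefficient, it is the rank of $\Phi\mapsto R\Phi$ on symmetric matrices when $R$ has rank $h_i$.

The terms have separate parameters, so there are at least $hr-\binom h2$ independent restrictions. Since $ah+\binom h2\le s^2$, this exceeds (B.2). By Lemma 5, almost every $\theta$ has no certificate, and Lemma 3 completes the proof. ∎

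## C Auxiliary Lemmas

**Lemma 5.** *Let $A\subset\mathcal V\times\mathbb R^N$ be semialgebraic. If every fiber of $A$ over $\mathcal V$ has codimension greater than $\dim\mathcal V$, then the projection of $A$ on $\mathbb R^N$ is null.*

**Proof.** The fiber dimension formula gives $\dim A<N$, and projection does not increase dimension (van den Dries, 1998, Chapter 4). ∎

**Lemma 6.** *Let $W\subset\mathbb R^n$ have dimension $h$, let $\tilde V$ have dimension $s$, and put $a=s-h$.*

*(a) We have $Q(W)=(\mathcal M(W)+\mathcal E)^\perp$ and*
$$\dim Q(W)=\phi(h)-\dim\mathcal E+\dim(\mathcal E\cap\mathcal M(W)).$$

*(b) Let $W=V\cap\tilde V$. Extend a basis of $W$ to $V$ by $v_1,\dots,v_a$, and to $\tilde V$ by $\tilde v_1,\dots,\tilde v_a$. Every element of $Q(V)\cap Q(\tilde V)$ is a combination of the $v_i\odot\tilde v_j$ and of matrices $w\odot x$ with $w\in W$. Hence $\dim(Q(V)\cap Q(\tilde V))\le\dim Q(W)+a^2$.*

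*(c) If $W\subset V$, the matrices $X\in Q(V)$ such that $XL$ has its columns in $W$ form a space of dimension at most $\dim Q(W)+a^2$.*

*(d) The space $\{\Phi=\Phi':L\Phi L'\in\mathcal M(\tilde V)+\mathcal E\}$ has codimension $\dim Q(\tilde V)-\dim(Q(V)\cap Q(\tilde V))$.*

**Proof.** The space $\mathcal M(W)$ is spanned by the matrices $xx'$ with $x\in W^\perp$, and has codimension $\phi(h)$. This gives (a).

For (b) and (c), choose a basis of $\mathbb R^n$ that contains bases of the subspaces involved. Expand $X$ in the matrices $x\odot y$ formed from basis vectors. Its quadratic form vanishes on $V^\perp$ exactly when every term has a factor in $V$. Applying this to both $V$ and $\tilde V$ gives the representation in (b). In (c), every term has either a factor in $W$ or both factors in $V$. In each case, at most $a^2$ terms have no factor in $W$. If their coefficients vanish, then $X\in Q(W)$.

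For (d), part (a) shows that the condition is $\operatorname{tr}(L'XL\Phi)=0$ for all $X\in Q(\tilde V)$. The kernel of $X\mapsto L'XL$ on $Q(\tilde V)$ is $Q(V)\cap Q(\tilde V)$. ∎

**Lemma 7.** *Assume (E1) or (E2), and $n\ge3$.*

*(a) For almost every line $W$, $Q(W)=0$. For almost every subspace $V$ of any positive dimension, $\mathcal E\cap\mathcal M(V)=0$.*

*(b) For almost every plane $V$, only finitely many pairs of complex lines $(\langle v\rangle,\langle c\rangle)$ satisfy $v\in V_{\mathbb C}$ and $v'\Delta c=0$ for all $\Delta\in\mathcal E$. In particular, $\dim Q(W)\le1$ for every line $W\subset V$, with equality for only finitely many lines.*

**Proof.** Let $\mathcal N$ be the variety of pairs of complex lines with $v'\Delta c=0$ for all $\Delta\in\mathcal E$. We first show that $\dim_{\mathbb C}\mathcal N\le n-2$.

Under (E1), $v$ and $c$ have disjoint supports, and the bound follows. Under (E2), the nonzero Laurent polynomial
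$$\Big(\sum_tv_t\zeta^t\Big)\Big(\sum_uc_u\zeta^{-u}\Big)$$
lies in the span of $\zeta^j-\zeta^{-j}$, $j=1,\dots,n-1$. Up to scale, such polynomials form a family of dimension $n-2$. Each has finitely many factorizations of this form, and the bound again follows.

The projection of $\mathcal N$ on its first factor is therefore a proper subvariety, whose real points are null. Since $Q(\langle v\rangle)$ consists of matrices $v\odot c$, it is zero for almost every $v$. As $\dim\mathcal E=n=\phi(1)$, Lemma 6(a) gives $\mathcal E\cap\mathcal M(\langle v\rangle)=0$. Almost every $V$ contains such a $v$, which proves (a).

The complex planes through a given line form a family of dimension $n-2$. Hence the triples $(\langle v\rangle,\langle c\rangle,V)$ with $(\langle v\rangle,\langle c\rangle)\in\mathcal N$ and $v\in V$ have dimension at most $2(n-2)$. This is the dimension of the family of all planes. The fiber over $V$ is thus finite outside a proper subvariety, whose real points are null. This proves (b). ∎

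**Lemma 8.** *Assume (E3) and $s\ge p$. For almost every $V$ of dimension $s$, every subspace $W\subset V$ of dimension $h$ satisfies*
$$\dim Q(W)\le\phi(h)-\phi(\min\{h,p\})+h(s-h).$$
*In particular, $\mathcal E\cap\mathcal M(V)=0$.*

**Proof.** We may assume $h\ge1$. Put $e=\min\{h,p\}$, and let $\mathbf W$ be a basis matrix of $W$ with rows $w_1',\dots,w_n'$. By Lemma 6(a), $\dim Q(W)=\phi(h)-\rho$, where $\rho$ is the rank of $\Delta\mapsto\Delta\mathbf W$ on $\mathcal E$.

Divide the free entries of $\Delta$ into blocks $(\Delta_{tt},\dots,\Delta_{t,t+q})$, omitting indices above $n$. Row $t$ of $\Delta\mathbf W$ involves only blocks $1,\dots,t$. Block $t$ enters through $\sum_{u=t}^{t+q}\Delta_{tu}w_u'$. Block triangularity gives
$$\rho\ge\sum_t\operatorname{rank}(w_t,\dots,w_{t+e-1}).$$
The lengths of these windows sum to $\phi(e)$.

Let $j_u$ be the least $j<\min\{e,u\}$ with $w_u\in\operatorname{span}(w_{u-j},\dots,w_{u-1})$, where the empty span is zero. Put $j_u=e$ if there is no such $j$. The vector $w_u$ depends on its predecessors within a window for at most $e-j_u$ windows. Hence
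$$\rho\ge\phi(e)-\delta(\mathbf W),\qquad\delta(\mathbf W)=\sum_u(e-j_u).$$

Whenever $j_u<e$, the earlier rows confine $w_u$ to a subspace of codimension at least $h-j_u\ge e-j_u$. The $n\times h$ matrices with $\delta\ge x$ therefore form a set of codimension at least $x$.

Now write $\mathbf W=\mathbf VA$, where $\mathbf V$ is a basis matrix of $V$ and $A$ has rank $h$. The number $\delta(\mathbf VA)$ depends on $A$ only through its column space, which ranges over a family of dimension $h(s-h)$. For fixed $A$, the map $\mathbf V\mapsto\mathbf VA$ is linear and onto. By Lemma 5, almost every $\mathbf V$ satisfies $\delta(\mathbf VA)\le h(s-h)$ for all $A$. This proves the bound. The last statement follows by taking $W=V$ and using Lemma 6(a). ∎
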